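# The Price of View Recovery: Tight Generalization Bounds for Incomplete Multi-View Multi-Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Incomplete multi-view multi-label classifiers are often trained on records whose missing views were filled in from the same training set. The generalization bound of Li et al. for this setting grows with the number of labels and leaves a reconstruction term unbounded. Its proof treats the completed records as independent and the predictor as fixed. We prove bounds for trained predictors that account for both view recovery and missing labels, contain no reconstruction term, and do not grow with the number of labels. With $N$ records, $V$ views and $k$ neighbors, the graph recovery of Li et al. has worst-case effective sample size of order exactly $N/(k(V-1))$. We also treat arbitrary imputers, each fitted to the records that possess its target view. With fixed fusion weights, late fusion then generalizes for any number of views and any complexity of the imputers. The optimal rate for Lipschitz losses is $1/\log N$. For cross-entropy with logits bounded by $b$, the gap is at most of order $N^{-\min\{1/2,1/b\}}$, and no exponent above $9/b$ is possible.

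## 1 Introduction

Multi-view multi-label data describe an object through several feature sets and annotate it with several tags. In practice both are partly missing. A common pipeline completes each record from other training records, scores every label on every view, and averages the scores. TDLSR, proposed by Li et al. [1], is of this kind.

Existing analyses relate generalization to the information retained by the representations. Kawaguchi et al. [2] gave a bound of this type for one view, and Wen et al. [3] extended it to several. Sefidgaran et al. [4] used description length instead, and Zhang and Zhang [5] studied label-specific representations through Rademacher complexity. For $C$ labels, Theorem 3 of [1] bounds the generalization gap by

$$
\frac{O(C)}{\sqrt{NV}}+\frac{O(\sqrt C)}{N^{3/4}V^{1/4}}+\overline{\mathrm{gen}}_{rec}+O(C)\sqrt{\frac{\sum_c\big(\sum_v I(X^{(v)};\Phi^{(v)}\mid Y^c)+\tilde O(1)\big)}{NC}},\tag{1}
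$$

where $\Phi^{(v)}$ collects the shared and specific representations of view $v$.

Dependence through neighbors has been studied separately. Rogers and Wagner [6], Devroye and Wagner [7], Celisse and Mary-Huard [8] and Bax et al. [9] estimate the risk of one fixed nearest-neighbor rule. Basu et al. [10] analyze kernel predictors trained on retrieved sets of growing size. For missing data, Ayme et al. [11] use entropies of the missingness pattern to analyze regression performed separately on each pattern.

Three problems remain. (i) Recovery makes the training records dependent, which the proof of (1) does not address. (ii) The term $\overline{\mathrm{gen}}_{rec}$, the difference between the population and empirical Jensen gaps of the fusion step, is not bounded. (iii) The proof assumes complete labels and applies a multinomial inequality with fixed coefficients, so it covers only a predictor chosen independently of the data.

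We address these problems as follows.

- We prove a uniform bound for the whole pipeline in which the costs of recovery and of missing labels add (Theorem 1). It yields a replacement for (1) that is valid for trained heads (Theorem 2).
- We show that late fusion generalizes after arbitrarily complex imputation, with no dependence on the number of views (Theorem 3). No stability, accuracy or capacity assumption is placed on the imputers.
- We prove lower bounds for the recovery costs, the information term and the late-fusion rates (Theorems 4 and 5). They match the upper bounds up to constants, except that the cross-entropy exponent is determined only within a constant factor.

## 2 Method

### 2.1 Problem definition

A record $\xi$ consists of a set $S\subsetneq[V]$ of missing views, the observed views $(X^{(v)})_{v\notin S}$, and labels $Y\in\{\pm1\}^C$. Their joint law is arbitrary. The sample $D=(\xi_1,\dots,\xi_N)$ is i.i.d. We write $D_A=(\xi_j)_{j\in A}$ and $D_{-i}=D_{[N]\setminus\{i\}}$. The observed label entries form a uniformly random set $\Omega\subseteq[N]\times[C]$ of size $pNC\ge1$, independent of $D$.

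A *recovery rule* maps a query $\xi$ and a bank $D_A$ to a completed record $Z=\rho(\xi;D_A)$. This consists of $\xi$, views $Z^{(v)}$ and confidences $Q'_v\ge0$, the latter two computed without labels. Observed views are kept and have confidence 1. The training records are $Z_i=\rho(\xi_i;D_{-i})$, and a test record is completed from $D$. Put

$$P_Dh=\mathbb E_\xi\, h(\rho(\xi;D)),\qquad \hat Ph=\frac1N\sum_i h(Z_i).$$

For a tuple $h=(h_1,\dots,h_C)$ of loss functions, define

$$\mathrm{gap}(h)=\frac1C\sum_cP_Dh_c-\frac1{|\Omega|}\sum_{(i,c)\in\Omega}h_c(Z_i).$$

A late-fusion predictor $f$ has scores $f_{c,v}$ with values in $[-1,1]$ and outputs

$$F_c=\sum_vQ_vf_{c,v}(Z^{(v)}).$$

The probability vector $Q$ is a fixed function of $Z$, and $q$ denotes an upper bound on its entries. TDLSR uses the *confidence weights* $Q_v=Q'_v/\sum_uQ'_u$. We write $\mathrm{gap}(f)$ for the gap of $h_c=\ell(F_c,Y^c)$, where $\ell(\cdot,y):[-1,1]\to[0,1]$ is 1-Lipschitz. Two examples are the affine loss $(1-ys)/2$ and the normalized cross-entropy with logit bound $b\ge1$,

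$$\ell_b(s,y)=\frac{\log(1+e^{-bys})}{1+b}.$$

With independent uniform signs $\epsilon_i$, the complexity of a function class is

$$a(\mathcal H)=\sup_{n,z_1,\dots,z_n}\frac1{\sqrt n}\,\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^n\epsilon_ih(z_i).$$

It vanishes for a single function and is finite for norm-bounded networks on bounded inputs [19]. Logarithms are natural, $\lesssim$ and $\gtrsim$ hide absolute constants, and all rules and suprema are assumed measurable.

### 2.2 Two Classes of Recovery Mechanisms

**Graph recovery.** We recall the rule of [1, Eqs. (1)–(4), (12)]. In each of its observed views, the query selects the $k$ bank records with the largest cosine similarity among those having that view, or all of them if there are fewer. Ties are broken by smaller index. Let $\nu_j$ count the views in which record $j$ is selected, and let $\mathrm{sim}_j$ be its largest similarity in those views. For a missing view $v$ and a temperature $\tau>0$,

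$$
Z^{(v)}=\frac{\sum_j\nu_j\,e^{\mathrm{sim}_j/\tau}X_j^{(v)}}{\sum_je^{\mathrm{sim}_j/\tau}},\qquad Q'_v=\max_j(\mathrm{sim}_j)_+,\tag{2}
$$

where $j$ ranges over the selected records that have view $v$. Both quantities are zero if there is no such record.

Call a rule *$K$-local*, with $K\ge1$, if for every query and bank $D_B$ the subsets of $B$ can be partitioned into cells

$$\{A:\ A_1\subseteq A\subseteq B\setminus A_0\},\qquad |A_1|\le K,\tag{3}$$

on each of which $A\mapsto\rho(\xi;D_A)$ is constant.

Rule (2) is $k(V-1)$-local. A query with a missing view has at most $V-1$ ranked lists. Scan each list, asking whether $j\in A$, until $k$ members are found or the list ends. The answers determine the output, and the leaves of this decision tree are cells of the form (3).

**Donor-trained recovery.** Let $D^{(v)}$ consist of the training records in which view $v$ is observed. Call a rule *donor-trained* if, for each missing $v$, the pair $(Z^{(v)},Q'_v)$ is a function of the query and $D^{(v)}$. This function is arbitrary. Examples include mean imputation, attention over $D^{(v)}$, and a generative network of any size fitted to $D^{(v)}$. Rule (2) is not donor-trained, because records lacking view $v$ can occupy neighbor slots.

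The *recovery cost* is

$$
\kappa=K\ \text{ for a $K$-local rule},\qquad \kappa=\Big(\sum_{T\subseteq[V]}\sqrt{\mathbb P(S=T)}\Big)^2\ \text{ for a donor-trained rule}.
$$

In the second case $\log\kappa$ is the Rényi entropy of order $1/2$ of the missingness pattern. Set

$$\varepsilon_1=\sqrt{\frac{\kappa+1/p}{N}},\qquad \varepsilon_2=\sqrt{\frac{\kappa+1/(pC)}{N}}.$$

### 2.3 Theoretical Results

All proofs are in the Appendix. In Theorems 1 and 2 the rule is either local or donor-trained.

**Theorem 1. (Price of View Recovery.)** *Let $\mathcal H_1,\dots,\mathcal H_C$ be classes of $[0,2]$-valued functions with $a(\mathcal H_c)\le a$. With probability at least $1-\delta$, every $h\in\prod_c\mathcal H_c$ satisfies*

$$\mathrm{gap}(h)\lesssim a\,\varepsilon_1+\varepsilon_2\sqrt{\log(e/\delta)}.$$

For a fixed predictor with complete labels this gives $\sqrt{\kappa\log(e/\delta)/N}$. The factor $C$, the information term and $\overline{\mathrm{gen}}_{rec}$ in (1) are all absent.

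Next let $f_{c,v}=g_{c,v}\circ\phi_v$ and $\Phi^{(v)}=\phi_v(Z^{(v)})$. The encoder $\phi=(\phi_v)_v$ may be learned from a countable family with a prior $\pi$ fixed in advance. Put

$$r_\phi=\log\frac{e}{\pi(\phi)\delta},\qquad \mathcal I=\frac qC\sum_{c,v}I(Z^{(v)};\Phi^{(v)}\mid Y^c).$$

The information is computed for a test record, with $D$ held fixed.

**Theorem 2. (Generalization Error Bound.)** *Each of the following holds with probability at least $1-\delta$, simultaneously for all encoders in the family and all heads described.*

*(i) Fix $\Lambda>0$. Suppose the encoders take values in the unit ball of $\mathbb R^d$, and $g_{c,v}=\langle w_c,\cdot\rangle$ with $\|w_c\|\le\Lambda$ and $|f_{c,v}|\le1$. Then*

$$\mathrm{gap}(f)\lesssim\min\{\Lambda,\sqrt d\}\,\varepsilon_1+\varepsilon_2\sqrt{r_\phi}.$$

*(ii) Suppose the encoders have countable range and the heads are arbitrary maps into $[-1,1]$. Then*

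$$\mathrm{gap}(f)\lesssim\inf_{M\in\mathbb N}\Big\{\sqrt{qVM}\,\varepsilon_1+\frac{\mathcal I}{\log(M+1)}\Big\}+\varepsilon_2\sqrt{r_\phi}.$$

For donor-trained rules, $\kappa$ can be exponential in $V$. Late fusion allows a bound with no dependence on $V$.

**Theorem 3. (Late Fusion after Arbitrary Imputation.)** *Let the rule be donor-trained and the weights $Q_v$ constant. Let $f_{c,v}$ range over classes $\mathcal F_{c,v}$ with $a(\mathcal F_{c,v})\le a$, and suppose*

$$\eta:=\frac{a+\sqrt{\log(e/\delta)}}{\sqrt N}\le\frac12.$$

*For a given loss, with probability at least $1-\delta$, every such predictor satisfies*

$$
\mathrm{gap}(f)\lesssim\frac{\eta}{\sqrt p}+
\begin{cases}
0&\text{for the affine loss},\\
b\,\eta^{\min\{1,\,2/b\}}&\text{for the cross-entropy }\ell_b,\\
1/\log(1/\eta)&\text{for any 1-Lipschitz loss}.
\end{cases}
$$

The classes $\mathcal F_{c,v}$ may include the encoders, so Theorem 3 covers joint training of encoders and heads.

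## 3 Optimality Analysis

Throughout this section all labels are observed.

**Theorem 4. (Optimality for Graph Recovery.)** *Let $k\ge1$, $V\ge2$ and $K=k(V-1)$. Use rule (2), the affine loss, and either confidence or uniform weights. For each statement below there are a distribution with $qV\le3$ and fixed encoders into $\{0,\pm e_1,\dots,\pm e_M\}\subset\mathbb R^M$ for which it holds. Heads are linear, with $w\in[-1,1]^M$.*

*(i) If $N\ge16KM$, then $\mathbb E\sup_w\mathrm{gap}\gtrsim\sqrt{KM/N}$.*

*(ii) If $N\ge16KM$, one fixed head has $\mathrm{gap}\gtrsim\sqrt{KM/N}$ with probability at least $e^{-5M}$.*

*(iii) If $N\ge400K$ and $I_0\ge2$, then for a suitable $M$ we have $\mathcal I\le I_0$ for every sample, and*

$$\mathbb E\sup_w\mathrm{gap}\gtrsim\min\Big\{1,\frac{I_0}{\log(N/K)}\Big\}.$$

Parts (i) and (ii) show that the factor $k(V-1)$ is needed in both terms of Theorem 2(i). Part (iii) matches Theorem 2(ii) with $M=\lceil\sqrt{N/K}\rceil$. In particular, no bound $\lesssim\sqrt{(\mathcal I+1)/N}$ holds for trained heads, even for the affine loss, where the Jensen gaps defining $\overline{\mathrm{gen}}_{rec}$ vanish. For independent single-view data, the ratio of entropy to $\log N$ already appears in [12, 13].

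**Theorem 5. (Optimality for Donor-Trained Recovery.)**

*(i) For every even $V$ there are a distribution and a donor-trained rule with $\kappa=\binom V{V/2}$, and a fixed $[0,1]$-valued loss function of the completed record, such that for every $N$,*

$$\mathbb E(\mathrm{gap})_+\ge\tfrac18\min\{1,\sqrt{\kappa/N}\}.$$

*(ii) For every $N\ge2$ there are $V=O(\log N)$, a distribution, a donor-trained rule and a fixed late-fusion predictor with uniform weights such that*

$$\mathbb E(\mathrm{gap})_+\gtrsim\frac1{\log N}\ \text{ for some 1-Lipschitz loss},\qquad \mathbb E(\mathrm{gap})_+\gtrsim\frac{N^{-9/b}}{b\sqrt{\log N}}\ \text{ for every }\ell_b.$$

Thus late fusion is essential in Theorem 3. Without it, $O(\log N)$ views already permit a constant gap. For cross-entropy, a root-$N$ rate uniform in $V$ holds when $b\le2$ and fails when $b>18$.

## 4 Application to the TDLSR Pipeline

The label-prototype gates of TDLSR multiply the representation coordinatewise before a linear classifier, so they can be absorbed into $w_c$. For a fixed encoder, Theorem 2(i) therefore gives, uniformly over the trained prototypes and classifiers,

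$$
\mathrm{gap}(f)\lesssim\min\{\Lambda,\sqrt d\}\sqrt{\frac{kV+1/p}{N}}+\sqrt{\frac{\big(kV+1/(pC)\big)\log(e/\delta)}{N}}.
$$

Learned encoders are covered through $\pi$, or through their complexity in Theorem 1.

The results also locate the source of the factor $kV$. Rule (2) selects neighbors and then discards those lacking the target view. Discarding first and selecting second gives a donor-trained rule. With uniform weights and the affine loss, Theorems 3 and 4 show that this exchange reduces the worst-case gap by a factor of order $\sqrt{k(V-1)}$.

## 5 Conclusion

We determined the worst-case cost of graph recovery and of donor-trained recovery, and showed that late fusion generalizes independently of the number of views and of the complexity of donor-trained imputers. Two questions are left open. The first is the exact cross-entropy exponent, which lies between $1/b$ and $9/b$ for large $b$. The second is whether Theorem 3 extends to normalized confidence weights.

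## A Derivation of the Deviation Inequalities

Write $\|\cdot\|_r$ for the $L^r$ norm, $r\ge1$, and

$$\Delta(\mathcal H)=\Big(\sup_{h\in\mathcal H}(P_Dh-\hat Ph)\Big)_+.$$

### A.1 Standard tools

The complexity $a$ is subadditive over sums of classes. Composing with $L$-Lipschitz scalar maps, which may depend on the point $z$, multiplies it by at most $L$. This is the contraction principle.

We also use Maurer's vector version [17]. If each $\psi_z:[-1,1]^j\to\mathbb R$ is $L$-Lipschitz in the Euclidean norm, then the functions $\psi_z(f_1(z),\dots,f_j(z))$, $f_l\in\mathcal F_l$, form a class of complexity at most $\sqrt2L\sum_la(\mathcal F_l)$.

**Lemma 1.** *If $z_1,\dots,z_n$ are i.i.d. and $|h|\le4$ for all $h\in\mathcal H$, then*

$$\Big\|\Big(\sup_h\sum_i(\mathbb Eh-h(z_i))\Big)_+\Big\|_r\lesssim(a(\mathcal H)+\sqrt r)\sqrt n.$$

*Proof.* Symmetrization bounds the mean of the supremum by $2a(\mathcal H)\sqrt n$. By the bounded differences inequality [16], its deviation from the mean is sub-Gaussian with variance factor $O(n)$. ∎

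### A.2 Local rules

The next proof writes a leave-one-out sum as an exact signed average of held-out sums. The signed weights are those of Good–Toulmin extrapolation [14]. Bax et al. [9] use a related inclusion–exclusion over held-out sets.

**Lemma 2.** *For a $K$-local rule and a class $\mathcal H$ with values in $[0,2]$,*

$$\|\Delta(\mathcal H)\|_r\lesssim(a(\mathcal H)+\sqrt r)\sqrt{K/N}.$$

*Proof.* We may assume $K\le N$. For a set function $g$ and real $t$, define

$$(T_tg)(B)=\sum_{A\subseteq B}t^{|A|}(1-t)^{|B\setminus A|}g(A).$$

The binomial theorem gives $T_uT_t=T_{ut}$, and $T_1$ is the identity. Put

$$\theta=\frac1{4K},\qquad t=\frac1{1-\theta},\qquad s=\frac{1-2\theta}{1-\theta}.$$

Then $1-t=-(1-s)$. The total coefficient of a cell (3) in $T_t$ is

$$t^{|A_1|}(1-t)^{|A_0|}=\omega\,s^{|A_1|}(1-s)^{|A_0|},\qquad \omega=(-1)^{|A_0|}(1-2\theta)^{-|A_1|}.\tag{4}$$

Bernoulli's inequality gives $|\omega|\le2$.

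Independently of $D$, put each index in $J$ with probability $\theta$, and let $B=[N]\setminus J$. Obtain $A$ by keeping each element of $B$ with probability $s$. Define

$$\tilde h(\xi)=\omega\,h(\rho(\xi;D_A)),$$

where $\omega$ belongs to the cell containing $A$ in the partition for $(\xi,D_B)$. This multiplier depends on neither $h$ nor $D_J$.

Fix $D$ and $\xi$, and let $g(A)=h(\rho(\xi;D_A))$. By (4), $\mathbb E[\tilde h(\xi)\mid B]=(T_tg)(B)$. Given $i\in J$, the set $B$ keeps each element of $[N]\setminus\{i\}$ with probability $1-\theta$. Hence

$$\mathbb E_{J,A}\big[\mathbf 1_{i\in J}\,\tilde h(\xi)\big]=\theta\,(T_{1-\theta}T_tg)([N]\setminus\{i\})=\theta\,h(\rho(\xi;D_{-i})).$$

Apply this to a fresh $\xi$ and to $\xi=\xi_i$, and sum over $i$:

$$\sum_i\big(P_{D_{-i}}h-h(Z_i)\big)=\frac1\theta\,\mathbb E_{J,A}\sum_{i\in J}\big(\mathbb E_\xi\tilde h(\xi)-\tilde h(\xi_i)\big).\tag{5}$$

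Given $(J,A,D_B)$, the records in $J$ are i.i.d. The functions $\tilde h$ are bounded by 4 and, by contraction, have complexity at most $2a(\mathcal H)$. Move the supremum over $h$ inside $\mathbb E_{J,A}$, then apply Minkowski's inequality and Lemma 1. The positive part of the supremum of (5) has $L^r$ norm

$$\lesssim\theta^{-1}(a(\mathcal H)+\sqrt r)\,\mathbb E\sqrt{|J|}\lesssim(a(\mathcal H)+\sqrt r)\sqrt{KN}.$$

Finally, for each query, consider the cell containing the full set $[N]$. Deleting an index outside its set $A_1$ leaves the output unchanged. Thus $|P_Dh-\frac1N\sum_iP_{D_{-i}}h|\le2K/N\le2\sqrt{K/N}$. ∎

### A.3 Donor-trained rules

**Lemma 3.** *Let the rule be donor-trained and $U\subseteq[V]$. Suppose the functions in $\mathcal H$ have values in $[0,2]$ and depend only on $\xi$ and $(Z^{(v)},Q'_v)_{v\in U}$. With $p_T=\mathbb P(S\cap U=T)$,*

$$\|\Delta(\mathcal H)\|_r\lesssim\frac{a(\mathcal H)+\sqrt r}{\sqrt N}\sum_{T\subseteq U}\sqrt{p_T}\ \le\ \frac{a(\mathcal H)+\sqrt r}{\sqrt N}\,2^{|U|/2}.$$

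*Proof.* For $p_T>0$, let $I_T=\{i:S_i\cap U=T\}$ and $n_T=|I_T|$. Let $m_T(h)$ be the test expectation of $h$ given $D$ and $S\cap U=T$. Then $\Delta(\mathcal H)\le\sum_T\Delta_T$, where

$$\Delta_T=\Big(\sup_h\Big[p_Tm_T(h)-\frac1N\sum_{i\in I_T}h(Z_i)\Big]\Big)_+.$$

It suffices to prove $\|\Delta_T\|_r\lesssim(a(\mathcal H)+\sqrt r)\sqrt{p_T/N}$.

If $Np_T\le r$, this follows from $\Delta_T\le2p_T$. Otherwise Bernstein's inequality [16] gives $\|n_T-Np_T\|_r\lesssim\sqrt{rNp_T}$, and hence $\|\sqrt{n_T}\|_r\lesssim\sqrt{Np_T}$. Moreover,

$$\Delta_T\le2\Big|p_T-\frac{n_T}N\Big|+\frac1N\Big(\sup_h\sum_{i\in I_T}\big(m_T(h)-h(Z_i)\big)\Big)_+.$$

Condition on $I_T$ and on all records outside it. No record of $I_T$ belongs to $D^{(v)}$ for $v\in T$, so the imputers of these views are now fixed. The views in $U\setminus T$ are observed. The records in $I_T$ are i.i.d. with the law of $\xi$ given $S\cap U=T$. Lemma 1 bounds the conditional $L^r$ norm of the last term by a constant times $(a(\mathcal H)+\sqrt r)\sqrt{n_T}/N$, which proves the claim. The second inequality of the lemma is Cauchy–Schwarz. ∎

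### A.4 Missing labels

**Lemma 4.** *For classes as in Theorem 1,*

$$\Big\|\Big(\sup_h\Big[\frac1C\sum_c\hat Ph_c-\frac1{|\Omega|}\sum_{(i,c)\in\Omega}h_c(Z_i)\Big]\Big)_+\Big\|_r\lesssim\frac a{\sqrt{pN}}+\sqrt{\frac r{pNC}}.$$

*Proof.* Condition on $D$ and put $m=pNC$. We use Hoeffding's comparison with sampling with replacement [15]. Draw $m$ independent uniform entries, and extend the set of distinct draws uniformly at random to a set $\Omega$ of size $m$. By symmetry $\Omega$ is uniform, and each draw is uniform on $\Omega$ given $\Omega$. Jensen's inequality therefore lets us replace the average over $\Omega$ by the average over the draws.

On $n$ entries, of which $n_c$ have label index $c$, the expected Rademacher supremum is at most $\sum_ca\sqrt{n_c}\le a\sqrt{Cn}$. Lemma 1 now gives a bound of order $(a\sqrt C+\sqrt r)/\sqrt m$. ∎

## B Detailed Proof for the Theoretical Results

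### B.1 Proof of Theorem 1

The gap is at most $\frac1C\sum_c\Delta(\mathcal H_c)$ plus the supremum in Lemma 4. Lemma 2, or Lemma 3 with $U=[V]$, gives

$$\big\|(\sup_h\mathrm{gap}(h))_+\big\|_r\lesssim a\varepsilon_1+\sqrt r\,\varepsilon_2.$$

Take $r=\log(e/\delta)$ and use Markov's inequality in the form $\mathbb P(X>e\|X\|_r)\le e^{-r}$. ∎

### B.2 Proof of Theorem 2

Fix $\phi$ and work with failure probability $\pi(\phi)\delta$. A union bound then covers the family.

**(i)** We have $F_c=\langle w_c,\bar\Phi\rangle$, where $\bar\Phi=\sum_vQ_v\Phi^{(v)}$ has norm at most 1. Cauchy–Schwarz bounds the complexity of these functions by $\Lambda$.

On any $n$ points, their value vectors also lie in a subspace of dimension at most $d$ and have norm at most $\sqrt n$. If $\Pi$ projects onto that subspace, the expected Rademacher supremum is at most $\sqrt n\,\mathbb E\|\Pi\epsilon\|\le\sqrt{dn}$. Contraction and Theorem 1 give (i).

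**(ii)** Fix $M$. Consider all functions

$$h_c=\ell\Big(\sum_vQ_v\,\bar g_{c,v}(\Phi^{(v)}),Y^c\Big)+\sum_vQ_v\mathbf 1\{\Phi^{(v)}\in T_{c,v}\},$$

where $|T_{c,v}|\le2M$, $|\bar g_{c,v}|\le1$, and $\bar g_{c,v}$ vanishes outside $T_{c,v}$. Their values lie in $[0,2]$.

For functions $g$ bounded by 1 and supported on at most $2M$ points, Cauchy–Schwarz gives

$$\mathbb E\sup_g\sum_i\epsilon_iQ_{i,v}\,g(\Phi_i^{(v)})\le\sqrt{2M}\;\mathbb E\Big[\sum_x\Big(\sum_{i:\Phi_i^{(v)}=x}\epsilon_iQ_{i,v}\Big)^2\Big]^{1/2}\le\Big(2M\sum_iQ_{i,v}^2\Big)^{1/2}.$$

Since $\sum_vQ_{i,v}^2\le q$, the sum of these bounds over $v$ is at most $\sqrt{2MqVn}$. So the class of the $h_c$ has complexity at most $2\sqrt{2qVM}$. Apply Theorem 1 with failure probability $2^{-M}\pi(\phi)\delta$ for each $M$. Because $qV\ge1$ and $\varepsilon_2\le\varepsilon_1$, we obtain, for all $M$ and all such $h$,

$$\mathrm{gap}(h)\lesssim\sqrt{qVM}\,\varepsilon_1+\varepsilon_2\sqrt{r_\phi}.\tag{6}$$

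The sets $T_{c,v}$ may now depend on $D$. Take the union, over $y=\pm1$, of the $M$ most likely test values of $\Phi^{(v)}$ given $Y^c=y$. Every other value has conditional probability at most $1/(M+1)$. As the encoder is deterministic,

$$P_D(\Phi^{(v)}\notin T_{c,v})\le\frac{H(\Phi^{(v)}\mid Y^c)}{\log(M+1)}=\frac{I(Z^{(v)};\Phi^{(v)}\mid Y^c)}{\log(M+1)}.$$

Given arbitrary heads, set $\bar g_{c,v}=g_{c,v}\mathbf 1_{T_{c,v}}$ and $o_c=\sum_vQ_v\mathbf 1\{\Phi^{(v)}\notin T_{c,v}\}$. Truncation changes $F_c$ by at most $o_c$, so

$$h_c-1\le\ell(F_c,Y^c)\le h_c-1+2o_c.$$

Thus $\mathrm{gap}(f)\le\mathrm{gap}(h)+2\mathcal I/\log(M+1)$, and (6) completes the proof. ∎

### B.3 Proof of Theorem 3

Let $r=\log(e/\delta)$. Lemma 4 contributes $O(\eta/\sqrt p)$. It remains to bound the $L^r$ norm of $\sup_f|(P_D-\hat P)\ell(F_c,Y^c)|$ for one label $c$. Minkowski's and Markov's inequalities then finish as in B.1.

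**Monomials.** For $j\ge0$ and a fixed $\alpha:\{\pm1\}\to[-1,1]$, we claim

$$\Big\|\sup_f\big|(P_D-\hat P)[\alpha(Y^c)F_c^j]\big|\Big\|_r\lesssim(3/2)^j\eta.\tag{7}$$

Expand $F_c^j$ as a convex combination with constant coefficients:

$$F_c^j=\sum_{v_1,\dots,v_j}Q_{v_1}\cdots Q_{v_j}\prod_{l=1}^jf_{c,v_l}(Z^{(v_l)}).$$

Each product involves at most $j$ views. Multiplication on $[-1,1]^j$ is $\sqrt j$-Lipschitz. By Maurer's inequality, each of the two classes $1\pm\alpha(Y^c)\prod_lf_{c,v_l}$ has complexity at most $\sqrt2j^{3/2}a$. Lemma 3 with $U=\{v_1,\dots,v_j\}$ bounds the $L^r$ norms of their deviations by a constant times $(1+j^{3/2})2^{j/2}\eta$. Averaging over tuples proves (7), since $\sqrt2<3/2$. The case $j=1$ settles the affine loss.

**Lipschitz losses.** By Jackson's theorem [18], a 1-Lipschitz function on $[-1,1]$ is uniformly within $O(1/J)$ of a polynomial of degree at most $J$. Apply this to $\ell(\cdot,y)$ for both values of $y$.

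The approximating polynomials are bounded by an absolute constant on $[-1,1]$, and hence so are their Chebyshev coefficients. The three-term recurrence shows that the absolute monomial coefficients of the $j$-th Chebyshev polynomial sum to at most $3^j$. The absolute monomial coefficients of the approximations therefore sum to $O(3^J)$. By (7), the required norm is

$$\lesssim1/J+(9/2)^J\eta.$$

For $J=\lceil\frac14\log(1/\eta)\rceil$, this is $\lesssim1/\log(1/\eta)+\sqrt\eta\lesssim1/\log(1/\eta)$.

**Cross-entropy.** The logistic density $\frac14\mathrm{sech}^2(x/2)$ has characteristic function $\pi\omega/\sinh(\pi\omega)$. Inverting and integrating twice gives

$$(1+b)\,\ell_b(s,y)=\log2-\frac{bys}2+\int_0^\infty\frac{1-\cos(b\omega s)}{\omega\sinh(\pi\omega)}\,d\omega.\tag{8}$$

Let $E_t=\sup_f|(P_D-\hat P)(1-\cos tF_c)|$. Always $E_t\le t^2/2$. The Taylor series and (7) also give $\|E_t\|_r\lesssim\eta t^2e^{3t/2}$. With $\gamma=\min\{1,2/b\}$, the weighted geometric mean of the two bounds yields

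$$\|E_{b\omega}\|_r\lesssim\eta^\gamma b^2\omega^2e^{3\gamma b\omega/2}\le\eta^\gamma b^2\omega^2e^{3\omega}.$$

Since $3<\pi$, the integral $\int_0^\infty\omega e^{3\omega}/\sinh(\pi\omega)\,d\omega$ is finite. After division by $1+b$, the integral in (8) contributes $O(b\eta^\gamma)$ and the linear term contributes $O(\eta)$. ∎

### B.4 Proof of Theorem 4

We build clusters of order $K$ records. Each member detects the others through the neighbor slots they occupy. It then computes a parity that has opposite signs on training and test records.

**Distribution.** Fix $\alpha\in(0,1]$ with $\alpha N\ge16KM$. Put $u=\lfloor V/2\rfloor$ and $\bar k=\lceil k/2\rceil$, so that $K/4\le u\bar k\le K$. Let

$$H=\Big\lceil\frac{4\alpha N}{u\bar kM}\Big\rceil\le\frac{32\alpha N}{KM}.$$

There are $u$ *key* views, indexed by $\mathbb Z_u$, and $V-u$ *payload* views. Vectors $e$ with distinct subscripts are orthonormal. There are three kinds of record.

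- With probability $1-\alpha$, a background record has all keys equal to $e_*$ and all payloads equal to $0$.
- With probability $\alpha/2$, a donor has a uniform group $g\in[M]$ and a uniform tag $l\in[4k^2]$. Its keys equal $e_g$ and its payloads equal $e_{g,l}$.
- With probability $\alpha/2$, a receiver has a uniform cluster $(g,j)\in[M]\times[H]$ and a uniform type $x\in\mathbb Z_u$. Its payloads are missing, and its key $t$ equals $e_g+e_{g,j,\{x,t-x\}}$.

All labels of a receiver in cluster $\iota$ equal a sign $s_\iota$. All labels of the other records equal a sign $s_0$. These signs are chosen below.

**Recovered views.** Call a group *good* if $D$ contains at least $k$ of its donors and the first $k$ have distinct tags. Consider a receiver of type $x$ in a good group $g$. Let $n_{x'}$ count the bank records of type $x'$ in its cluster.

In key view $x+x'$, the receiver has similarity 1 with members of its cluster of type $x$ or $x'$. It has similarity $1/\sqrt2$ with donors of its group, and at most $1/2$ with everything else. It therefore selects the first $(k-n_x-n_{x'})_+$ donors when $x'\ne x$, and the first $m=(k-n_x)_+$ donors when $x'=x$. All other selected records are receivers. By (2), each recovered payload is zero if $m=0$, and otherwise equals

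$$\frac1m\sum_{i=1}^m\nu_i\,e_{g,l_i},\qquad \nu_i=1+\#\{x'\ne x:\ n_{x'}\le m-i\}.\tag{9}$$

This vector determines $g$, its support size $m$, and the nonincreasing sequence $(\nu_i)$.

We have $m>k-\bar k$ exactly when $n_x<\bar k$, and then $m\ge\bar k$. In that case the sum of the $\bar k$ smallest $\nu_i$ is $\Sigma=\bar k+\sum_{x'\ne x}(\bar k-n_{x'})_+$. Hence

$$\Theta:=\sum_{x'\in\mathbb Z_u}\min\{n_{x'},\bar k\}=k-m+u\bar k-\Sigma$$

can be read from (9).

The payload encoder sends each vector of the form (9) with $m>k-\bar k$ to $(-1)^\Theta e_g\in\mathbb R^M$, and every other vector to $0$. The key encoders are zero. When $n_x<\bar k$, the payload views have confidence $1/\sqrt2$, so under either weighting their total weight is a constant $\gamma\ge2/5$. All keys are always observed, so we may take $q=1/u$, and $qV\le3$.

**The gap.** Use the same head $w$ for every label. Since the loss is affine,

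$$\mathrm{gap}=s_0\langle w,\lambda_0\rangle+\sum_\iota s_\iota\langle w,\lambda_\iota\rangle,\tag{10}$$

where the vectors $\lambda$ depend only on the features in $D$.

Take a cluster $\iota$ in a good group $g$, and compute $n_x$ and $\Theta$ in the full sample. A test receiver has score $\gamma(-1)^\Theta w_g$ if $n_x<\bar k$, and score 0 otherwise. A training receiver is absent from its own bank, so it has score $\gamma(-1)^{\Theta-1}w_g$ if $n_x\le\bar k$, and score 0 otherwise. The test and training contributions to the gap therefore have the same sign. Thus $\lambda_\iota$ is a multiple of $e_g$, and

$$\|\lambda_\iota\|\ge\frac\gamma2\cdot\frac\alpha2\,G_\iota\ge\frac{\alpha G_\iota}{10},\qquad G_\iota=\frac{\#\{x:n_x<\bar k\}}{MHu}.\tag{11}$$

Put $G_\iota=0$ in the other groups, and let $G=\sum_\iota G_\iota\in[0,1]$.

The number of donors in a group is binomial with mean at least $8k$. By Chebyshev's inequality it is below $k$ with probability at most $1/6$. A tag collision among the first $k$ has probability at most $1/8$. Also $\mathbb En_x\le\bar k/8$, so $\mathbb P(n_x\ge\bar k)\le1/8$. Hence $\mathbb EG\ge1/2$, and consequently $\mathbb P(G\ge1/4)\ge1/3$.

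Now draw the label signs independently and uniformly. The law of the features does not depend on them. A lower bound on an expectation or probability averaged over the signs then holds for some fixed choice of signs.

**(i)** Maximize (10) over $w\in[-1,1]^M$. Khintchine's inequality, Cauchy–Schwarz within each group, and (11) give

$$\mathbb E\sup_w\mathrm{gap}\ge\frac1{\sqrt2}\,\mathbb E\sum_g\Big(\sum_j\langle e_g,\lambda_{(g,j)}\rangle^2\Big)^{1/2}\ge\frac{\alpha\,\mathbb EG}{10\sqrt{2H}}\gtrsim\sqrt{\frac{\alpha KM}N}.\tag{12}$$

Take $\alpha=1$.

**(ii)** Take $\alpha=1$ and $w=(1,\dots,1)$. By the Paley–Zygmund inequality and symmetry, a Rademacher sum is at least half the Euclidean norm of its coefficients with probability at least $3/32$. Given the features, the $M$ group sums in (10) and the $s_0$ term are independent, and the latter is nonnegative with probability at least $1/2$. So with probability at least $\frac16(3/32)^M\ge e^{-5M}$, we have $G\ge1/4$ and

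$$\mathrm{gap}\ge\frac G{20\sqrt H}\gtrsim\sqrt{KM/N}.$$

**(iii)** Take

$$\alpha=\min\Big\{1,\frac{I_0}{8\log(N/K)}\Big\},\qquad M=\Big\lfloor\frac{\alpha N}{16K}\Big\rfloor.$$

The assumptions give $M\ge1$, so (12) is $\gtrsim\alpha$. Given any sample, a payload representation is nonzero with probability at most $\alpha$. Its entropy is therefore at most $\log2+\alpha\log(2M)$. Since $q(V-u)\le2$ and $2M\le N/K$,

$$\mathcal I\le2\log2+I_0/4\le I_0.\qquad∎$$

### B.5 Proof of Theorem 5

The construction distributes the folklore parity strategy for hat-guessing games among the imputers.

**Construction.** Let $V=2n$. The missing set $S$ is a uniform $n$-subset, so $\kappa=\binom{2n}n$. Each record has an independent uniform vector $\zeta\in\{\pm1\}^V$. Every observed view equals $(\zeta,0)$, and every label equals 1.

Put $\sigma=\prod_{v\in S}\zeta_v$. For each $n$-subset $T$, define

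$$U_T=\sum_{i:S_i=T}\sigma_i,\qquad \chi_T=\mathrm{sign}(U_T),\qquad \chi=\prod_T\chi_T,$$

with $\mathrm{sign}(0)=1$. For a query with missing set $S$, impute view $v\in S$ as $(\zeta,m_v)$ with confidence 1, where

$$m_v=\zeta_v\prod_{T\ne S:\ \min(S\setminus T)=v}\chi_T.$$

Every $T$ in this product omits $v$, so $\chi_T$ is a function of $D^{(v)}$. The rule is therefore donor-trained. Each $T\ne S$ is assigned to exactly one $v\in S$, which gives

$$\prod_{v\in S}m_v=\sigma\chi_S\chi.\tag{13}$$

**A general estimate.** Let the loss be a function $\varphi$ of $m=(m_v)_{v\in S}\in\{\pm1\}^n$. For uniform $m$, put $\bar\varphi=\mathbb E\varphi(m)$ and $\hat\varphi=\mathbb E[\varphi(m)\prod_vm_v]$.

The vector $m$ is uniform for a test record given $D$. It is also uniform for a training record given the other records. So the test risk is $\bar\varphi$, and $\mathbb E\,\mathrm{gap}=0$.

Given all pairs $(S_i,\sigma_i)$, the vector $m$ of a training record is uniform subject to (13). Hence

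$$\mathbb E\big[\mathrm{gap}\mid(S_i,\sigma_i)_i\big]=-\frac{\hat\varphi\chi}N\sum_i\sigma_i\chi_{S_i}=-\frac{\hat\varphi\chi}N\sum_T|U_T|.$$

With $\mu=N/\kappa$, we have $\mathbb EU_T^2=\mu$ and $\mathbb EU_T^4\le\mu+3\mu^2$. Hölder's inequality gives $\mathbb E|U_T|\ge\mu/\sqrt{1+3\mu}$. Therefore

$$\mathbb E(\mathrm{gap})_+=\tfrac12\mathbb E|\mathrm{gap}|\ge\tfrac14|\hat\varphi|\min\{1,\sqrt{\kappa/N}\}.\tag{14}$$

**(i)** Take $\varphi(m)=(1+\prod_vm_v)/2$, for which $\hat\varphi=1/2$.

**(ii)** Let $n$ be the smallest even integer with $n\ge1+\log_3N$. Then $\kappa\ge3^{n-1}\ge N$ and $n\le3+\log_3N$. Score each view by its last coordinate, so that $F=\frac1V\sum_{v\in S}m_v$.

The loss

$$\ell(s,y)=\frac12+\frac2{\pi V}\cos\frac{\pi(n-Vs)}2$$

is 1-Lipschitz with values in $[0,1]$. At $s=F$ the cosine equals $\prod_vm_v$. Thus $\hat\varphi=2/(\pi V)$, and (14) gives the first bound.

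For $\ell_b$, use (8) and the identity $\mathbb E[e^{itF}\prod_vm_v]=(i\sin(t/V))^n$. Since $n\ge2$ is even, the affine terms of (8) contribute nothing, and

$$(1+b)|\hat\varphi|=\int_0^\infty\frac{\sin^nx}{x\sinh(2\pi nx/b)}\,dx.$$

The integrand is nonnegative. On $[\pi/2-n^{-1/2},\pi/2]$ we have $\sin^nx\ge(1-\frac1{2n})^n\ge\frac12$ and $\sinh(2\pi nx/b)\le\frac12e^{\pi^2n/b}$. Using $b\ge1$ and $\pi^2/\log3<9$, we obtain

$$(1+b)|\hat\varphi|\ge\frac{2}{\pi\sqrt n}\,e^{-\pi^2n/b}\gtrsim\frac{N^{-9/b}}{\sqrt{\log N}}.$$

Inequality (14) gives the second bound. ∎
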